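\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\T}{^{\mathrm T}}

\title{Stable Recovery of Components in\\ Bayesian Repulsive Gaussian Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
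Repulsive priors are meant to make the components of a mixture interpretable. In the nonparametric location-scale Gaussian model, however, the density does not determine the components. We show that any positive separation removes this obstacle. Let the dimension be fixed, and let the covariance matrices have common principal axes and eigenvalues bounded away from zero and infinity. On mixtures with $\Delta$-separated centers, the map from mixing distribution to density is then bi-Lipschitz from the truncated Wasserstein metric to $L_1$. The constant is at most $\exp(C\Delta^{-\alpha})$. It depends neither on the weights nor on the number of components, which may be infinite. The same holds for arbitrarily oriented covariances under a repulsion that keeps their differences nonsingular. Consequently, the posterior of a hard-core repulsive prior with polynomial tails recovers a separated $K$-component mixture, with centers of norm at most $n$, at rate $\sqrt{K\log n/n}$. This is minimax up to $\sqrt{\log n}$, and misspecification of Kullback--Leibler size $\epsilon^2$ adds only $O(\epsilon)$. No fixed soft repulsion of the centers has this stability. A separation equal to a small negative power of $\log n$ costs a factor $n^{o(1)}$, whereas a center separation $c/\sqrt{\log n}$ rules out uniformly consistent recovery.
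\end{abstract}

\section{Introduction}

A mixture model is often fitted because its components are expected to describe subpopulations. Independent priors allow several components to sit almost on top of each other, which makes such a reading difficult. Repulsive priors were introduced to prevent this \citep{PRD,XMT,XX,BAMG}. In this paper we ask whether repulsion delivers the intended result. If the components are kept apart, can their weights, centers and covariances be learned, even when they overlap heavily and their number is unbounded?

\citet{XX} gave a nonparametric theory for the repulsive Gaussian mixture (RGM) model. In their model the number of components is random, each component has its own covariance matrix, and the repulsion acts on the centers. They proved that the posterior of the \emph{density} contracts at a nearly parametric rate. Such a result does not by itself say anything about the components. A Gaussian is a mixture of Gaussians with smaller variance, so very different mixing distributions have the same density; see \citet{LBRH} and \citet{NN} for recent studies of identifiability in infinite mixtures. Finite mixtures are identifiable \citep{Teicher,YS}, but they approximate these ambiguous representations arbitrarily well.

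Passing from densities to components requires an inverse inequality, which bounds a distance between mixing distributions by a distance between densities \citep{Nguyen}. The inequalities available for finite mixtures have constants or exponents that depend on the number $K$ of components \citep{HN,HK,WY}. Recent work makes the dependence on the separation explicit for mixtures of given order \citep{NLRH,SepLS}. On the Bayesian side, parametric rates are known at a fixed finite mixture \citep{GHN,PDPP}. For location mixtures, \citet{OL} let $K$ grow like $\log n/\log\log n$.

Guarantees that are polynomial in $K$ are known in two situations. If all components have the same known covariance, it can be removed by deconvolution. In fixed dimension, a separation of about $(\log K)^{-1/2}$ then suffices \citep{Moitra,Qiao}. If the components are spherical with different variances, \citet{RV} require a separation that is a large multiple of the standard deviations. Neither argument applies to overlapping components with unknown and different covariances. \citet{Qiao} and \citet{CN} pose this case as a problem, and it is the case that arises in the RGM model.

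Our contributions are as follows. First, in fixed dimension and under the assumptions of \citet{XX} on the covariances (bounded spectrum and common principal axes), we prove a Lipschitz inverse inequality for all $\Delta$-separated mixtures. It holds for every $\Delta>0$, with a constant that is free of $K$ and of the weights. Common axes are not needed under a repulsion that keeps differences of covariances nonsingular. Second, we derive a non-asymptotic oracle inequality for the posterior of the mixing distribution. For hard-core priors with polynomial tails it gives a nearly minimax rate, and consistency whenever $K=o(n/\log n)$. Third, we show what the repulsion contributes. Hard-core posteriors are stable under misspecification, while posteriors with a fixed soft repulsion of the centers are not. The center separation at which recovery becomes impossible lies between two negative powers of $\log n$.

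Section~\ref{sec:model} defines the model. Section~\ref{sec:theory} states the results and explains the main idea. Section~\ref{sec:conc} lists what remains open. All proofs are in the Supplementary Material.

\section{Bayesian Repulsive Mixture Model}\label{sec:model}

Let $\calS$ be a set of positive definite $p\times p$ matrices. For $\theta=(\mu,\Sigma)\in\R^p\times\calS$, let $\phi_\theta$ be the density of $\mathrm N(\mu,\Sigma)$. A mixing distribution $F$ gives the density $f_F=\int\phi_\theta\,\mathrm dF(\theta)$. We put $\|\theta-\theta'\|=\|\mu-\mu'\|+\|\Sigma-\Sigma'\|_{\mathrm F}$ and measure the gap between two components in one of three ways:
\[
\rho_0=\|\mu-\mu'\|,\qquad \rho_1=\|\theta-\theta'\|,\qquad \rho_2=e^{\|\mu-\mu'\|}\,s_{\min}(\Sigma-\Sigma').
\]
Here $s_{\min}$ is the smallest singular value. The gap $\rho_0$ is the one used by \citet{XX}. The gap $\rho_1$ also allows concentric components. The gap $\rho_2$ repels the covariances, with a force that fades as the centers move apart.

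For a discrete $F$, let $\sep_r(F)$ be the infimum of $\rho_r$ over pairs of distinct atoms, and set
\[
\calM_r(\Delta)=\{F\text{ discrete}:\ \sep_r(F)\geq\Delta\}.
\]
A member of $\calM_r(\Delta)$ may have infinitely many atoms and arbitrarily small weights.

The prior $\Pi$ on $F=\sum_{k=1}^Kw_k\delta_{\theta_k}$ is defined by
\begin{equation}\label{eq:prior}
\begin{gathered}
p(\theta_1,\dots,\theta_K\mid K)=\frac{h_K}{Z_K}\prod_{k=1}^Kp_\mu(\mu_k)p_\Sigma(\Sigma_k),\qquad h_K=\min_{k<l}g\big(\rho_r(\theta_k,\theta_l)\big),\\
(w_1,\dots,w_K\mid K)\sim\mathrm{Dirichlet}(\beta,\dots,\beta),\qquad p(K)\propto Z_K\frac{\lambda^K}{K!},\quad K\geq1 .
\end{gathered}
\end{equation}
Here $h_1=1$, $\lambda>0$, and $Z_K$ is the normalizing constant. For $r=0$ this is the $\mathrm{RGM}_1$ prior of \citet{XX}, with the prior on $K$ from their Theorem 5. We allow any nondecreasing $g:[0,\infty)\to[0,1]$, possibly depending on the sample size. We call the repulsion \emph{hard-core} if $g(x)=\mathbb I(x\geq\Delta)$, and \emph{soft} if $g>0$ on $(0,\infty)$. The independent prior is the case $g\equiv1$.

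\section{Theoretical Properties of the Posterior Distribution}\label{sec:theory}

\subsection{Preliminaries and Notations}

The data $y_1,\dots,y_n$, with $n\geq2$, are i.i.d.\ with density $f_0$. Their empirical measure is $\PP_n$, and $\E_0$ is expectation under $f_0$. We write $\KL$ for the Kullback--Leibler divergence. Mixing distributions are compared in the truncated Wasserstein metric
\[
W(F,F')=\inf\big\{\E\min(1,\|\theta-\theta'\|):\ \theta\sim F,\ \theta'\sim F'\big\}.
\]
Let $\phi$ be the standard normal density on $\R^p$. For a finite signed measure or integrable function $\nu$, put $\|\nu\|_\circ=\|\phi*\nu\|_1$. This norm is weaker than the $L_1$ norm.

The conditions on the model are the following.
\begin{itemize}
\item[\textbf{A1}] $0<\underline\sigma<\overline\sigma<\infty$. If $r=2$, then $\calS$ consists of all symmetric matrices with eigenvalues in $[\underline\sigma^2,\overline\sigma^2]$.
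\item[\textbf{A2}] If $r\in\{0,1\}$, then $\calS$ consists of those matrices in A1 that are diagonalized by a fixed orthogonal matrix $U$.
\item[\textbf{A3}] $\E_0\|y_1\|^2\leq n^2$. The reference distribution $F_*$ has $K_*\leq n$ atoms, and its centers have norm at most $L\leq n$. For some $\Delta\in(0,1]$, it stays in $\calM_r(\Delta)$ when each atom is moved by at most $n^{-3}$.
\end{itemize}
Conditions A1 and A2 are conditions A3 and A4 of \citet{XX}. In A3, both $f_0$ and $F_*$ may depend on $n$, and $f_0$ need not be a Gaussian mixture. For $r\in\{0,1\}$, the last part of A3 holds if $\sep_r(F_*)\geq\Delta+2n^{-3}$.

The conditions on the prior are the following.
\begin{itemize}
\item[\textbf{B1}] $\beta\in(0,1]$.
\item[\textbf{B2}] $p_\mu$ is positive and continuous. We write $V(L)=\sup_{\|\mu\|\leq L+1}\log^+\{1/p_\mu(\mu)\}$.
\item[\textbf{B3}] $p_\Sigma$ is a Lebesgue density on $\calS$ that is bounded away from zero.
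\end{itemize}
Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on $p,\underline\sigma,\overline\sigma$ and, in statements about the posterior, on $\lambda,\beta,p_\Sigma$.

\subsection{Stable Identifiability}

The classical proof of identifiability finds a component that dominates all others far out in space or in frequency \citep{Teicher}. With unboundedly many components there need be no such component. Wherever one looks, many may be of comparable size, and they may cancel.

We instead continue the densities to $z=x+iy\in\C^p$ and look for a place where the comparable components can be told apart by their phases. For diagonal covariances, $\log|\phi_\theta(z)|$ is an affine function of the $2p$ variables $x_j$ and $y_j^2-x_j^2$. Its slope has a part $u$, which records the center, and a part $\omega$, which records the covariance. The region in which a given component dominates is therefore convex in these variables. There are $2p$ variables, but separated components fill only $p$ dimensions, so some of the regions must be long. The next lemma makes this precise.

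\begin{lemma}\label{lem:flat}
Let $b_0,c_0>0$ and $\kappa=2p(p+3)+1$. There are constants $N_0,C,c>0$, depending only on $p,b_0,c_0$, with the following property. Let $N\geq N_0$ and $\ell=N^{2\kappa^{2p}}$. Let $P_k=(u_k,\omega_k)\in\R^p\times\R^p$ and $H_k\in\R$ form a countable family such that:
\begin{itemize}
\item[(i)] $P_0=0$, and $H_k-H_0\leq b_0-c_0\|P_k\|^2$ for all $k$;
\item[(ii)] each unit ball of $\R^p$ contains $u_k$ for at most $N$ of the indices with $\|P_k\|\leq\ell$.
\end{itemize}
Then there are an index $*$, a vector $X\in\R^{2p}$ with $\|X\|+\|P_*\|\leq\ell$, a number $m\in[N,\sqrt\ell\,]$, and a real $p\times p$ matrix $A$ with $\|A\|\leq m$, such that for all $k$
\begin{equation}\label{eq:flat}
H_k-H_*+X\cdot\delta P_k\ \leq\ C-c\|\delta P_k\|^2-\tfrac12m^{p+1}\|\delta\omega_k-A\,\delta u_k\|,
\end{equation}
where $\delta P_k=(\delta u_k,\delta\omega_k)=P_k-P_*$.
\end{lemma}

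So, among the components that matter at the point selected by $X$, the covariance is almost exactly an affine function of the center. A complex change of variables then turns the mixture into a trigonometric sum with separated frequencies and slowly varying amplitudes. Such a sum cannot cancel. The change of variables may be singular. However, the $2^p$ reflections $y_j\mapsto\pm y_j$ preserve all the moduli, and its determinant averages to one over them. This leads to our main result.

\begin{theorem}\label{thm:inverse}
Assume A1--A2 and let $r\in\{0,1,2\}$. There is an exponent $\alpha$, depending only on $p$, such that for all $\Delta\in(0,1]$ and all $F,F'\in\calM_r(\Delta)$,
\begin{equation}\label{eq:inverse}
\exp(-C\Delta^{-\alpha})\,W(F,F')\ \leq\ \|f_F-f_{F'}\|_\circ\ \leq\ \|f_F-f_{F'}\|_1\ \leq\ C\,W(F,F').
\end{equation}
For $r=2$ one can take $\alpha=4$. In particular, a separated mixture, finite or infinite, is determined by its density among all separated mixtures.
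\end{theorem}

\begin{remark}
A bound on $W$ is a statement about individual components. Match an atom of $F$ with an atom of $F'$ if their distance is below $\Delta/6$. On $\calM_r(\Delta)$ this matching is one-to-one, and an optimal coupling puts mass at most $6W/\Delta$ on all other pairs. Hence the unmatched weight, plus the sum of $|w-w'|+\min(w,w')\|\theta-\theta'\|$ over matched pairs, is at most $CW/\Delta$.
\end{remark}

\begin{remark}
The class $\calM_2(\Delta)$ places no restriction on orientations. Take any mixture with $\delta$-separated centers, $\delta\leq1$, and replace $\Sigma_k$ by $\Sigma_k+t_kI$, one component at a time. Each earlier component $l$ excludes a set of values $t_k$ of length at most $2p\Delta e^{-\|\mu_k-\mu_l\|}$. Shifts $0\leq t_k\leq C\Delta\delta^{-p}$ therefore suffice to achieve $\sep_2\geq\Delta$, however many components there are.
\end{remark}

\subsection{Posterior Contraction Rate}

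\begin{theorem}\label{thm:post}
Assume A1--A3 and B1--B3, and suppose that
\[
\epsilon_n^2=\KL(f_0\,\|\,f_{F_*})+\frac{K_*\{\log n+V(L)\}+\log\{1/g(\Delta)\}}{n}
\]
is finite. Let $M\geq1$, and let $\delta\in(0,\Delta]$ satisfy $\sup_{x<\delta}g(x)\leq\exp(-M^2n\epsilon_n^2)$. Then
\[
\E_0\,\Pi\Big(W(F,F_*)>M\exp(C\delta^{-\alpha})\,\epsilon_n\ \Big|\ y_1,\dots,y_n\Big)\leq\frac CM .
\]
\end{theorem}

The theorem displays both effects of the repulsive function. Its cost is the term $\log\{1/g(\Delta)\}$. Its benefit is the separation $\delta$ that survives in the posterior. We say that the posterior \emph{contracts at $F_*$ with rate $a_n$} if $\E_0\Pi(W(F,F_*)>M_na_n\mid y_1,\dots,y_n)\to0$ for every $M_n\to\infty$.

\begin{corollary}\label{cor:finite}
Assume A1--A3 and B1--B3, and let $p_\mu(\mu)\geq b_1(1+\|\mu\|)^{-b_2}$ for some $b_1,b_2>0$. Put
\[
\bar\epsilon_n=\sqrt{\KL(f_0\,\|\,f_{F_*})}+\sqrt{K_*\log n/n}.
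\]
\begin{itemize}
\item[(a)] If $\Delta$ is fixed and $g(x)=\mathbb I(x\geq\Delta)$, the posterior contracts at $F_*$ with rate $\bar\epsilon_n$.
\item[(b)] If $\Delta=(\log n)^{-a}$ with $0<a<1/\alpha$, and $g(x)=\mathbb I(x\geq\Delta)$, the rate is $n^{o(1)}\bar\epsilon_n$.
\item[(c)] If $\Delta$ is fixed and $g(x)=\{x/(g_0+x)\}^{\gamma_n}$, with $g_0>0$ fixed and $\gamma_n\geq n\bar\epsilon_n^2$, the rate is $\sqrt{\gamma_n/n}$.
\end{itemize}
\end{corollary}

The priors in (a) and (b) do not involve $K_*$. The prior in (c) uses a power of the repulsive function of \citet{XX} and does not involve $\Delta$. The next result treats the separated members of their nonparametric class, including those with infinitely many components.

\begin{corollary}\label{cor:infinite}
Assume A1--A2, B1 and B3. Let $r\in\{0,1\}$ and let $p_\mu$ be Gaussian. Suppose that $f_0=f_{F_0}$ for a fixed discrete $F_0$ with $\sep_r(F_0)>0$ and $F_0(\|\mu\|>t)\leq b_1e^{-b_2t^2}$, where $b_1,b_2>0$.
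\begin{itemize}
\item[(a)] For a hard core of radius $\Delta<\min\{1,\sep_r(F_0)\}$, the posterior contracts at $F_0$ with rate $(\log n)^{(p+2)/4}/\sqrt n$.
\item[(b)] For $g(x)=\exp(-x^{-\nu})$ with $\nu>\alpha(p+2)/2$, it contracts at $F_0$ with rate $n^{-1/2+o(1)}$.
\end{itemize}
\end{corollary}

The function in (b) has the form proposed by \citet{PRD}. It depends neither on $n$ nor on $F_0$.

\subsection{Necessity of the Repulsion}

Let $\mathcal R_n(K,\Delta)$ be the minimax risk, in the metric $W$, over the members of $\calM_r(\Delta)$ with at most $K$ atoms.

\begin{theorem}\label{thm:minimax}
Assume A1--A2.
\begin{itemize}
\item[(a)] For $r\in\{0,1,2\}$, $\Delta\in(0,1]$ and $2\leq K\leq n$,
\[
c\sqrt{K/n}\ \leq\ \mathcal R_n(K,\Delta)\ \leq\ \exp(C\Delta^{-\alpha})\sqrt{K/n}.
\]
\item[(b)] Let $r\in\{0,1\}$. Then \eqref{eq:inverse} is false for every $\alpha<2$. There are also constants $c_1,C_1>0$ such that $\mathcal R_n(K,\Delta)\geq c$ whenever $n$ is large, $\Delta\leq c_1(\log n)^{-1/2}$ and $K\geq C_1\log n$.
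\end{itemize}
\end{theorem}

At any fixed separation, the minimax rate is therefore $\sqrt{K/n}$. This is the rate for estimating the weights alone when the labels are observed.

The last result concerns soft repulsion. It covers the independent prior and every fixed repulsive function $g$ admitted by \citet{XX}.

\begin{proposition}\label{prop:soft}
Assume A1--A2 and B1--B3. Let $r=0$, and let $g$ be soft and independent of $n$. Let $F_*$ be the point mass at $(0,\overline\sigma^2I)$. For every $\epsilon>0$ there is a finite Gaussian mixture $f_0$ with $\KL(f_0\,\|\,f_{F_*})<\epsilon^2$ such that, almost surely,
\[
\Pi\Big(W(F,F_*)>\tfrac12\min(1,\overline\sigma^2-\underline\sigma^2)\ \Big|\ y_1,\dots,y_n\Big)\to1 .
\]
\end{proposition}

In this example the population is practically a single Gaussian. The soft posterior eventually resolves it into many crowded components, none of which has the covariance of that Gaussian. By Theorem~\ref{thm:post}, a hard-core posterior for the same data stays within $O(\epsilon)$ of $F_*$, with high probability, for all large $n$.

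\section{Conclusion}\label{sec:conc}

Under A1--A2, separation turns the recovery of a location-scale mixing distribution from an unidentifiable problem into a Lipschitz-stable one, uniformly in the number of components. A sufficiently strong repulsive prior passes this stability on to the posterior.

Several questions remain open. We do not know whether separation of the centers alone suffices when the covariances are arbitrarily oriented. Our proof uses common axes both for convexity and for the reflections. The exponent $\alpha$ that we obtain for $r\in\{0,1\}$ grows very quickly with $p$, whereas our lower bound is $\alpha\geq2$. Theorem~\ref{thm:post} gives no useful bound for the untempered function $g(x)=x/(g_0+x)$. Finally, our results are statistical and make no claim about the cost of sampling the posterior.

\clearpage
\begin{center}{\LARGE\bf Supplementary Material}\end{center}
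\appendix

\section{Supporting Results}

We use three standard facts.

\begin{itemize}
\item[\textbf{C1}] For probability measures $\PP,\QQ$ and an event $\mathcal E$, the data processing inequality gives $\PP(\mathcal E)\log\{1/\QQ(\mathcal E)\}\leq\KL(\PP\,\|\,\QQ)+\log2$.
\item[\textbf{C2}] For $2\leq K\leq n$, the minimax $\ell_1$ risk for estimating a distribution on $K$ points from $n$ draws is at least $c\sqrt{K/n}$. This follows from Assouad's lemma; see also \citet{HJW}.
\item[\textbf{C3}] (Doob's theorem; \citealp[Section 6.2]{GV}.) Suppose that the parameter of an i.i.d.\ model on $\R^p$ ranges over a Borel subset of a Polish space, and that the parametrization is measurable and one-to-one. Then the posterior is almost surely consistent at prior-almost every parameter value.
\end{itemize}

\begin{lemma}\label{lem:emp}
If $F_*$ has $K_*$ atoms, then $\E_0\|\PP_n-f_{F_*}\|_\circ\leq C\sqrt{K_*/n}+\|f_0-f_{F_*}\|_1$.
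\end{lemma}

\begin{proof}
First let $f_0=f_{F_*}$. Bounding the variance at each point gives
\[
\E_0\|\PP_n-f_0\|_\circ\leq\frac1{\sqrt n}\int\sqrt{\phi^2*f_0}\leq\frac1{\sqrt n}\sum_k\sqrt{w_k}\int\sqrt{\phi^2*\phi_{\theta_k}}\leq C\sqrt{\frac{K_*}n}.
\]
In general, couple each $y_i$ with a draw from $f_{F_*}$ that differs from it with probability $\frac12\|f_0-f_{F_*}\|_1$. Each disagreement changes the norm by at most $2/n$.
\end{proof}

\section{Proof of Lemma \ref{lem:flat}}

Put $m_j=N^{\kappa^j}$ and $L_j=m_j^{p+2}$ for $0\leq j\leq2p$, so that $\ell=m_{2p}^2$. We proceed by downward induction on $j$. At stage $j$ we have an index $*$, a vector $X$ with $\|X\|+\|P_*\|\leq Cm_{2p}$, and a $j$-dimensional subspace $E\subset\R^{2p}$. With $\tilde P_k=P_k-P_*$, they satisfy
\begin{equation}\label{eq:stage}
G_k:=H_k-H_*+X\cdot\tilde P_k\leq b-c'\|\tilde P_k\|^2-L_j\dist(\tilde P_k,E)\qquad\text{for all }k.
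\end{equation}
The constants $b,c'>0$ depend only on $j,p,b_0,c_0$. By (i), stage $2p$ holds with $*=0$, $X=0$ and $E=\R^{2p}$. Write $m=m_j$.

\medskip\noindent\emph{Case 1: every $(u,\omega)\in E$ satisfies $\|\omega\|\leq m\|u\|$.} This is always so when $j=0$. Then $E$ is the graph of a linear map of norm at most $m$, defined on a subspace of $\R^p$. Extend this map by zero on the orthogonal complement, and call it $A$. Every $(u,\omega)\in\R^{2p}$ satisfies $\|\omega-Au\|\leq2m\dist((u,\omega),E)$. Thus \eqref{eq:stage} gives \eqref{eq:flat}, and we stop.

\medskip\noindent\emph{Case 2: otherwise.} Then $j\geq1$, and $E$ contains a unit vector $v$ whose $u$-part has norm at most $1/m$. Put $L'=L_{j-1}$, and note that $L'\leq m\leq L_j/2$. For $Y$ in the ball $\mathcal B=\{Y\in E:\|Y\|\leq m\}$, define the affine functions
\[
\Phi_k(Y)=G_k+\tfrac12c'\|\tilde P_k\|^2+L'\dist(\tilde P_k,E)+Y\cdot\tilde P_k .
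\]
We have $\Phi_*\equiv0$. Call $k$ a \emph{candidate} if $\Phi_k(Y)\geq0$ for some $Y\in\mathcal B$. By \eqref{eq:stage}, a candidate satisfies
\[
\tfrac12c'\|\tilde P_k\|^2+\tfrac12L_j\dist(\tilde P_k,E)\leq b+m\|\tilde P_k\|.
\]
Therefore
\begin{equation}\label{eq:cand}
\|\tilde P_k\|\leq Cm,\qquad\dist(\tilde P_k,E)\leq Cm^2/L_j\leq C/m .
\end{equation}
In particular $\|P_k\|\leq\ell$, if $N_0$ is large.

We now count the candidates. The component of $\tilde P_k$ along $v$ has a $u$-part of norm at most $C$. Hence the $u$-part of $\tilde P_k$ lies within distance $C$ of the $u$-projection of the ball of radius $Cm$ in $E\cap v^\perp$. This set is covered by $Cm^{j-1}$ unit balls. By (ii), there are at most $CNm^{j-1}$ candidates.

The cells $\{Y\in\mathcal B:\Phi_k(Y)\geq\Phi_l(Y)\text{ for all }l\}$ of the candidates are convex and cover $\mathcal B$. One of them, with index $\star$, has $j$-dimensional volume at least $cm/N$. Its diameter is then at least
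\[
c(m/N)^{1/(2p)}\geq c\,m_{j-1}^{(\kappa-1)/(2p)}=c\,m_{j-1}^{p+3}\geq2L'.
\]
So this cell contains two points $Y^\star\pm L'e$, where $e\in E$ is a unit vector. Writing $\delta=P_k-P_\star$, we obtain
\begin{equation}\label{eq:long}
\Phi_k(Y^\star)-\Phi_\star(Y^\star)\leq-L'|e\cdot\delta|\qquad\text{for all }k.
\end{equation}

We have $\|\tilde P_k\|^2-\|\tilde P_\star\|^2=\|\delta\|^2+2\tilde P_\star\cdot\delta$. Also, by \eqref{eq:cand},
\[
L'\{\dist(\tilde P_k,E)-\dist(\tilde P_\star,E)\}\geq L'\dist(\delta,E)-2L'\dist(\tilde P_\star,E)\geq L'\dist(\delta,E)-C.
\]
Set $X'=X+Y^\star+c'\tilde P_\star$ and $E'=E\cap e^\perp$. Since $\dist(\delta,E')\leq\dist(\delta,E)+|e\cdot\delta|$, inequality \eqref{eq:long} gives
\[
H_k-H_\star+X'\cdot\delta\leq C-\tfrac12c'\|\delta\|^2-L_{j-1}\dist(\delta,E').
\]
Both $X$ and $P_*$ have moved by at most $Cm$, so this is stage $j-1$. The process reaches Case 1 after at most $2p$ steps. \qed

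\section{Proof of Theorem \ref{thm:inverse}}

The middle inequality in \eqref{eq:inverse} is Young's inequality. The last one follows by integrating $\|\phi_\theta-\phi_{\theta'}\|_1\leq C\min(1,\|\theta-\theta'\|)$ against a coupling. It remains to prove the first. Since $\calM_0(\Delta)\subset\calM_1(\Delta)$, we may assume $r\in\{1,2\}$.

Let $d=p+p(p+1)/2$. We use the scales
\[
N=C_*\Delta^{-d},\quad\ell=N^{2\kappa^{2p}},\quad R=\ell^{4p}\quad\text{if }r=1;\qquad R=C_*\Delta^{-2}\quad\text{if }r=2.
\]
The large constant $C_*$ is chosen last, and the other constants in this section do not depend on it. We shall prove
\begin{equation}\label{eq:goal}
W(F,F')\leq e^{CR^2}\|f_F-f_{F'}\|_\circ .
\end{equation}
This gives the theorem with $\alpha=16pd\kappa^{2p}$ for $r=1$, and with $\alpha=4$ for $r=2$. The dot product on $\C^p$ is bilinear throughout.

\subsection*{Decomposition into terms}

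Put $\tilde f=\phi*(f_F-f_{F'})$ and $f=\phi*\tilde f$. Then $f=\int\psi_\theta\,\mathrm d(F-F')(\theta)$, where $\psi_\theta$ is the normal density with mean $\mu$ and precision matrix $Q=(\Sigma+2I)^{-1}$. These functions are entire. Since $|\phi(x+iy)|=e^{\|y\|^2/2}\phi(x)$, for $\mu\in\R^p$ we have
\begin{equation}\label{eq:cont}
|f(z)|\leq e^{CR^2}\int e^{-\|v-\mu\|}|\tilde f(v)|\,\mathrm dv\qquad\text{whenever }\|z-\mu\|\leq CR.
\end{equation}

For both values of $r$, distinct atoms of $F$ are at distance at least $\Delta/3$, and the same is true for $F'$. Pair an atom $(w,\theta)$ of $F$ with an atom $(w',\theta')$ of $F'$ if $\|\theta-\theta'\|\leq R^{-3}$. No atom belongs to two pairs. We write $f=\sum_kT_k$, where each term has a parameter $\theta_k$ and a size $s_k$:
\begin{itemize}
\item a \emph{pair} gives $T_k=w\psi_\theta-w'\psi_{\theta'}$, $\theta_k=\theta$ and $s_k=|w-w'|+w'\|\theta-\theta'\|$;
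\item a \emph{single} unpaired atom $(w,\theta)$ gives $T_k=\pm w\psi_\theta$, $\theta_k=\theta$ and $s_k=w$.
\end{itemize}
We discard the terms with $s_k=0$, assume that $F\neq F'$, and write $\psi_k=\psi_{\theta_k}$. Coupling the common mass of each pair shows that
\begin{equation}\label{eq:Ws}
W(F,F')\leq\sum_ks_k\leq3 .
\end{equation}
By a volume bound in the parameter space, each unit ball of $\R^p$ contains $\mu_k$ for at most $D=C\Delta^{-d}$ indices.

\begin{lemma}\label{lem:terms}
\begin{itemize}
\item[(a)] For all $z\in\C^p$,
\[
|T_k(z)|\leq Cs_k(1+\|z-\mu_k\|^2)\exp(CR^{-3}\|z-\mu_k\|^2)\,|\psi_k(z)|.
\]
\item[(b)] Let $T=T_k$, or let $T=T_k+T_l$ for two distinct singles $k$ and $l$. If $\|z-\mu_k\|\leq CR$, then
\[
\sup_{h\in\C^p,\ \|h\|\leq1}\Big|\frac T{\psi_k}(z+h)\Big|\geq cR^{-4}s_k .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Both claims are trivial for one single. Otherwise, let $\theta=\theta_k$ and $\theta'$ be the two parameters involved, and write $\psi_{\theta'}/\psi_\theta=e^q$ with $q$ a real quadratic polynomial.

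For a pair we have $|q(z)|\leq C\|\theta-\theta'\|(1+\|z-\mu\|^2)$. Part (a) follows from this and from $|e^q-1|\leq|q|e^{|q|}$.

For (b), note that $\nabla^2q=Q-Q'$ and $\nabla q(z)=(Q-Q')(z-\mu)+Q'(\mu'-\mu)$. Let $\operatorname{osc}q$ be the oscillation of $q$ on the complex unit ball around $z$. Cauchy's estimates give
\begin{equation}\label{eq:osc}
\|\theta-\theta'\|\leq CR\operatorname{osc}q .
\end{equation}
Let $\eta$ be the supremum in (b). For two singles, $T/\psi_k=\pm s_k(1-\gamma e^q)$ with $\gamma\neq0$, and $\|\theta-\theta'\|>R^{-3}$. If $\eta\leq s_k/2$, taking the logarithm of $\gamma e^q$ gives $\operatorname{osc}q\leq C\eta/s_k$. Then \eqref{eq:osc} gives $\eta\geq cR^{-4}s_k$.

For a pair, $T/\psi_k=w-w'e^q$, and $|q|\leq CR^2\|\theta-\theta'\|\leq C/R$ on the ball. Hence $\operatorname{osc}q\leq C\eta/w'$, and \eqref{eq:osc} gives $w'\|\theta-\theta'\|\leq CR\eta$. It follows that $|w-w'|\leq\eta+CR^2w'\|\theta-\theta'\|\leq CR^3\eta$. So $s_k\leq CR^3\eta$.
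\end{proof}

\subsection*{Reduction to a local statement}

Define the bounded function
\[
\varphi(Q)=\tfrac12\|Q\|_{\mathrm F}^2\quad\text{if }r=1,\qquad\varphi(Q)=\max_{e\in\R^p}\big\{\tfrac12e\T Qe-\tfrac14\|e\|^4\big\}\quad\text{if }r=2.
\]

\begin{proposition}\label{prop:local}
Suppose that a term, labelled $0$, satisfies
\begin{equation}\label{eq:max}
\log(s_k/s_0)\leq\|\mu_k-\mu_0\|-R^2\{\varphi(Q_k)-\varphi(Q_0)\}\qquad\text{for all }k.
\end{equation}
Then $|f(z)|\geq e^{-CR^2}s_0$ for some $z\in\C^p$ with $\|z-\mu_0\|\leq CR$.
\end{proposition}

We first deduce \eqref{eq:goal} from the proposition. Fix $x\in\R^p$, and label by $0$ a term that maximizes $\log s_k-\|\mu_k-x\|+R^2\varphi(Q_k)$. The maximum exists because the sizes are bounded and the centers are locally finite. By the triangle inequality, this term satisfies \eqref{eq:max}. The proposition and \eqref{eq:cont} then give
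\[
\max_ks_ke^{-\|\mu_k-x\|}\leq e^{CR^2}s_0e^{-\|\mu_0-x\|}\leq e^{CR^2}\int e^{-\|v-x\|}|\tilde f(v)|\,\mathrm dv .
\]
The left side is at least $(3D)^{-1}\sum_ks_k\mathbb I(\|\mu_k-x\|\leq1)$. Integrating over $x$ yields $\sum_ks_k\leq e^{CR^2}\|\tilde f\|_1$. Together with \eqref{eq:Ws}, this is \eqref{eq:goal}.

In proving the proposition we translate so that $\mu_0=0$.

\subsection*{Proof of Proposition \ref{prop:local} for $r=1$}

Rotate so that $U=I$. Let $\mathbf q_k\in\R^p$ be the diagonal of $Q_k$.

\medskip\noindent\emph{Step 1: choice of the point.} Put
\[
u_k=Q_k\mu_k,\qquad\omega_k=R(\mathbf q_k-\mathbf q_0),\qquad H_k=\log\{s_k\psi_k(0)\}+R^2\,\mathbf q_0\cdot\mathbf q_k ,
\]
and $P_k=(u_k,\omega_k)$. We have
\[
R^2\{\varphi(Q_k)-\varphi(Q_0)\}=R^2\mathbf q_0\cdot(\mathbf q_k-\mathbf q_0)+\tfrac12\|\omega_k\|^2.
\]
Hence \eqref{eq:max} gives
\[
H_k-H_0\leq C+\|\mu_k\|-\tfrac12\mu_k\T Q_k\mu_k-\tfrac12\|\omega_k\|^2\leq b_0-c_0\|P_k\|^2
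\]
for constants $b_0,c_0>0$. If $\|P_k\|\leq\ell$, then $\|u_k-Q_0\mu_k\|\leq C\ell^2/R\leq1$. A unit ball therefore contains at most $CD\leq N$ such points $u_k$. So Lemma~\ref{lem:flat} applies. It provides $*$, $m$, $A$ and $X=(x,b)$, and we use its notation $\delta P_k=(\delta u_k,\delta\omega_k)$.

Define $y_j=(2R^2\mathbf q_{0j}+2Rb_j+x_j^2)^{1/2}$. Since $\|X\|\leq\ell\leq R^{1/4}$, these numbers are real and of order $R$. Let $S$ be a diagonal matrix with entries $\pm1$, and put $z=x+iSy$. For every choice of $S$,
\begin{equation}\label{eq:mod}
\begin{aligned}
\log\{s_k|\psi_k(z)|\}&=\log\{s_k\psi_k(0)\}+u_k\cdot x+\tfrac12\sum_j\mathbf q_{kj}(y_j^2-x_j^2)\\
&=H_k+X\cdot P_k+R\,b\cdot\mathbf q_0 .
\end{aligned}
\end{equation}
Thus the left side of \eqref{eq:flat} is the logarithm of $s_k|\psi_k(z)|/(s_*|\psi_*(z)|)$.

\medskip\noindent\emph{Step 2: choice of the reflection.} Let $\Gamma=\operatorname{diag}(y/R)$ and $B=I-iS\Gamma A$. The sign $S_{jj}$ enters only the $j$th row of $B$. Hence $\det B$ is affine in each sign, and its average over the $2^p$ choices of $S$ is $\det I=1$. Fix $S$ with $|\det B|\geq1$. Since $\|B\|\leq Cm$, Cramer's rule gives $\|B^{-1}\|\leq Cm^{p-1}$.

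\medskip\noindent\emph{Step 3: change of variables.} A direct computation gives $(\psi_k/\psi_*)(z+h)=(\psi_k/\psi_*)(z)\exp\{e_k(h)\}$, where
\[
e_k(h)=h\cdot(\delta u_k-iS\Gamma\delta\omega_k)-\frac1R\sum_j\delta\omega_{kj}\big(x_jh_j+\tfrac12h_j^2\big).
\]
We also have
\[
\delta u_k-iS\Gamma\delta\omega_k=B\,\delta u_k-iS\Gamma(\delta\omega_k-A\,\delta u_k).
\]
Fix $h_0\in\C^p$ with $\|h_0\|\leq1$. For $t\in\C^p$ with $\|t\|\leq m$, put $h(t)=h_0+i(B\T)^{-1}t$. Then $\|h(t)\|\leq Cm^p\leq C\ell^{p/2}$, and so $\|x\|\|h(t)\|+\|h(t)\|^2\leq R$. The last two displays yield
\[
|e_k(h(t))-it\cdot\delta u_k|\leq C\|\delta P_k\|+Cm^p\|\delta\omega_k-A\,\delta u_k\| .
\]
Both errors are absorbed by the right side of \eqref{eq:flat}, because $m\geq N$ is large. Moreover, $\|z+h(t)-\mu_k\|\leq C(R+\|\delta P_k\|)$. Combining \eqref{eq:flat}, \eqref{eq:mod} and Lemma~\ref{lem:terms}(a), we can write
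\begin{equation}\label{eq:trig}
\frac{T_k}{\psi_*}(z+h(t))=e^{it\cdot\delta u_k}a_k(t),\qquad\sup_{t\in\C^p,\ \|t\|\leq m}|a_k(t)|\leq CR^2s_*e^{-2c_2\|\delta P_k\|^2}.
\end{equation}
Here each $a_k$ is entire and $c_2>0$ is a constant. Since $\|\delta P_k\|\geq c\|\mu_k\|-\ell$, we also have
\begin{equation}\label{eq:sum}
\sum_ke^{-c_2\|\delta P_k\|^2}\leq CD\ell^p\leq R.
\end{equation}

\medskip\noindent\emph{Step 4: a gap in the frequencies.} Call $k$ \emph{near} if $\|\delta P_k\|\leq\ell$. Since $\delta u_k=Q_k(\mu_k-\mu_*)+(Q_k-Q_*)\mu_*$, a near index satisfies
\[
\|\theta_k-\theta_*\|\leq C\|\delta u_k\|+C\ell^2/R.
\]
So, for a small constant $c_3>0$, a near index with $\|\delta u_k\|\leq c_3\Delta$ has $\|\theta_k-\theta_*\|\leq\Delta/4$. By separation, the terms with such indices involve at most one atom of $F$ and one atom of $F'$ in total. They consist either of $*$ alone or of two singles, one of which is $*$.

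We can therefore choose $\tau\in\{c_3\Delta/8,\ c_3\Delta/2\}$ so that no near index has $\tau\leq\|\delta u_k\|\leq2\tau$. Let $\calN$ be the set of near indices with $\|\delta u_k\|<\tau$. Then Lemma~\ref{lem:terms}(b) applies to $T=\sum_{k\in\calN}T_k$, with $*$ in the role of $k$.

\medskip\noindent\emph{Step 5: filtering.} We extract $T$ with a smooth low-pass filter, as is usual for sums with separated frequencies. Fix a smooth function $\chi$ on $\R^p$ that equals $1$ for $\|u\|\leq1$ and $0$ for $\|u\|\geq2$. Let $\eta$ be the Schwartz function with $\int\eta(t)e^{it\cdot u}\,\mathrm dt=\chi(u)$. Define
\[
\Lambda G=\int_{t\in\R^p,\ \|t\|\leq m/2}\tau^p\eta(\tau t)\,G(t)\,\mathrm dt,\qquad\text{so that }|\Lambda G|\leq C\sup_{\|t\|\leq m/2}|G(t)|.
\]

Let $a$ be holomorphic and bounded by $1$ on the complex ball of radius $m$. Let $a^{[J]}$ be its Taylor polynomial of degree $J-1$ at $0$. By Cauchy's estimates, for all real $t$,
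\[
\big|a(t)\,\mathbb I(\|t\|\leq m/2)-a^{[J]}(t)\big|\leq C_J(\|t\|/m)^J .
\]
If $\|u\|\notin[\tau,2\tau]$, then all derivatives of $\chi$ vanish at $u/\tau$. In that case
\[
\int_{\R^p}\tau^p\eta(\tau t)e^{it\cdot u}a^{[J]}(t)\,\mathrm dt=\chi(u/\tau)a(0),
\]
and hence
\begin{equation}\label{eq:filter}
\big|\Lambda(e^{it\cdot u}a)-\chi(u/\tau)a(0)\big|\leq C_J(\tau m)^{-J}.
\end{equation}
Now $\tau m\geq c\Delta N\geq c\sqrt N$, and $R$ is a power of $N$ whose exponent depends only on $p$. For a suitable $J=J(p)$ and large $C_*$, the right side of \eqref{eq:filter} is at most $R^{-9}$.

Apply \eqref{eq:filter} to the near terms in \eqref{eq:trig}. For the other terms, use $e^{-c_2\|\delta P_k\|^2}\leq e^{-c_2\ell^2}\leq R^{-9}$. Summing by means of \eqref{eq:sum}, we obtain
\[
\Big|\frac T{\psi_*}(z+h_0)\Big|\leq C\sup_{t\in\R^p,\ \|t\|\leq m/2}\Big|\frac f{\psi_*}(z+h(t))\Big|+CR^{-6}s_* .
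\]
By Lemma~\ref{lem:terms}(b), the left side is at least $cR^{-4}s_*$ for some $h_0$. Hence $|f(z')|\geq cR^{-4}s_*|\psi_*(z')|$ at some point with $\|z'\|\leq CR$.

On the ball of radius $CR$, both $\log|\psi_*|$ and $\log|\psi_0|$ are $O(R^2)$. Taking $k=0$ in \eqref{eq:flat} gives $s_0|\psi_0(z)|\leq Cs_*|\psi_*(z)|$, and so $s_*\geq e^{-CR^2}s_0$. Therefore $|f(z')|\geq e^{-CR^2}s_0$. \qed

\subsection*{Proof of Proposition \ref{prop:local} for $r=2$}

Write $\Psi(Q,e)=\frac12e\T Qe-\frac14\|e\|^4$, and let $e$ maximize $\Psi(Q_0,\cdot)$. Then $\|e\|^2=\lambda_{\max}(Q_0)\in[c,\frac12]$. The gradient of $\Psi(Q_k,\cdot)$ at $e$ is $(Q_k-Q_0)e$, and its Hessian is bounded on bounded sets. One short gradient step from $e$ therefore gives
\[
\varphi(Q_k)\geq\varphi(Q_0)+\tfrac12e\T(Q_k-Q_0)e+c\|(Q_k-Q_0)e\|^2 .
\]
Put $z=iRe$, $\omega_k=R(Q_k-Q_0)e$ and $r_k^2=\|\mu_k\|^2+\|\omega_k\|^2$. We have $|\psi_k(z)|=\psi_k(0)\exp(\frac12R^2e\T Q_ke)$. Hence \eqref{eq:max} yields
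\[
s_k|\psi_k(z)|\leq Cs_0|\psi_0(z)|\exp(-cr_k^2).
\]
Moving $z$ by $h$, with $\|h\|\leq1$, multiplies $|\psi_k/\psi_0|$ by at most $\exp\{C(1+r_k)\}$. By Lemma~\ref{lem:terms}(a),
\[
\Big|\frac{T_k}{\psi_0}(z+h)\Big|\leq CR^2s_0\exp(-cr_k^2).
\]
Let $\calN=\{k:r_k^2\leq C_2\log R\}$. Since $D\leq R^d$, we can choose the constant $C_2$ so that the terms outside $\calN$ contribute at most $R^{-5}s_0$ in total.

Suppose that two distinct atoms $\theta,\theta'$ of the same mixing distribution occur in terms of $\calN$. Then $\|\mu-\mu'\|\leq C\sqrt{\log R}$ and $\|(Q-Q')e\|\leq C\sqrt{\log R}/R$. Since $\Sigma'-\Sigma=(Q')^{-1}(Q-Q')Q^{-1}$, it follows that
\[
\rho_2(\theta,\theta')\leq R^{-1}\exp(C\sqrt{\log R})<R^{-1/2}\leq\Delta.
\]
This is impossible. So $\calN$ consists either of $0$ alone or of two singles, one of which is $0$. Lemma~\ref{lem:terms}(b) now gives $|f/\psi_0|\geq cR^{-4}s_0$ at some point $z+h$. At that point $|\psi_0|\geq\exp(-CR^2)$, which proves the proposition. \qed

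\section{Proofs for the Posterior Contraction Rate}

\subsection*{Proof of Theorem \ref{thm:post}}

We combine the redundancy bound of \citet{Barron} with tests based on a smoothed empirical measure, as in \citet{GN}. No entropy bound is needed.

The normalizing constant $\sum_KZ_K\lambda^K/K!$ in \eqref{eq:prior} lies in $[\lambda,e^\lambda]$. Let $\mathcal U$ be the event that $K=K_*$ and that, for all $k$,
\[
\|\theta_k-\theta_k^*\|\leq n^{-3},\qquad w_k\geq(1-1/n)w_k^* .
\]
On $\mathcal U$ we have $h_K\geq g(\Delta)$, by A3. Since $\calS$ is convex, each parameter ball has base probability at least $cn^{-3d}e^{-V(L)}$. The admissible weights form a simplex of volume $n^{-(K_*-1)}/(K_*-1)!$. By B1, the Dirichlet density is at least $c^{K_*}$ there. Hence
\[
-\log\Pi(\mathcal U)\leq CK_*\log n+K_*V(L)+\log\{1/g(\Delta)\}.
\]
For $F\in\mathcal U$, comparing the components one by one gives
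\[
\log\frac{f_{F_*}(y)}{f_F(y)}\leq\frac2n+Cn^{-3}(1+\|y\|^2+L^2).
\]
Thus $\KL(f_0\,\|\,f_F)\leq\KL(f_0\,\|\,f_{F_*})+C/n$.

Consider two joint laws of $(F,y_1,\dots,y_n)$. Under $\PP$, the data come from $f_0$ and $F$ comes from the posterior. Under $\QQ$, $F$ comes from the prior and the data come from $f_F$. The two laws have the same conditional distribution of $F$ given the data. Restrict the marginal likelihood to $\mathcal U$ and apply Jensen's inequality. This gives
\[
\KL(\PP\,\|\,\QQ)\leq n\sup_{F\in\mathcal U}\KL(f_0\,\|\,f_F)-\log\Pi(\mathcal U)\leq Cn\epsilon_n^2 .
\]

We may assume that $M$ is large. Define
\begin{align*}
\mathcal E_1&=\{\|\PP_n-f_{F_*}\|_\circ>M\epsilon_n/2\},\\
\mathcal E_2&=\{\sep_r(F)<\delta\},\\
\mathcal E_3&=\{\|f_F-f_{F_*}\|_\circ>M\epsilon_n\}\setminus\mathcal E_1 .
\end{align*}
Lemma~\ref{lem:emp}, with the inequalities of Pinsker and Markov, gives $\PP(\mathcal E_1)\leq C/M$. The definition of the prior gives $\QQ(\mathcal E_2)\leq(e^\lambda/\lambda)\exp(-M^2n\epsilon_n^2)$.

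To bound $\QQ(\mathcal E_3)$, condition on $F$ and put $\xi=\phi*\operatorname{sign}\{\phi*(f_F-f_{F_*})\}$. Then $|\xi|\leq1$ and $\int\xi\,(f_F-f_{F_*})=\|f_F-f_{F_*}\|_\circ$. Also, $\int\xi\,\mathrm d\nu\leq\|\nu\|_\circ$ for every $\nu$. On $\mathcal E_3$ we therefore have $\int\xi f_F-\int\xi\,\mathrm d\PP_n>M\epsilon_n/2$. Hoeffding's inequality gives $\QQ(\mathcal E_3)\leq\exp(-M^2n\epsilon_n^2/8)$.

Since $n\epsilon_n^2\geq\log2$, fact C1 shows that $\PP(\mathcal E_2)+\PP(\mathcal E_3)\leq C/M^2$. Outside the three events, $F$ and $F_*$ both lie in $\calM_r(\delta)$, and $\|f_F-f_{F_*}\|_\circ\leq M\epsilon_n$. Theorem~\ref{thm:inverse} completes the proof. \qed

\subsection*{Proof of Corollary \ref{cor:finite}}

Here $V(L)=O(\log n)$. In (a) and (b) we have $\epsilon_n=O(\bar\epsilon_n)$, and $\delta=\Delta$ is admissible for every $M$. In (b), $\exp(C\Delta^{-\alpha})=n^{o(1)}$.

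In (c), $n\epsilon_n^2\leq C'\gamma_n$ for a constant $C'$ that does not depend on $n$. Given $M$, choose a fixed $\delta\leq\Delta$ with $\log(1+g_0/\delta)\geq M^2C'$. By Theorem~\ref{thm:post}, the upper limit of the expected posterior mass outside radius $M_n\sqrt{\gamma_n/n}$ is at most $C/M$. Now let $M\to\infty$. \qed

\subsection*{Proof of Corollary \ref{cor:infinite}}

In this proof the constants may depend on $F_0$ and on the prior. Let $L=C_3\sqrt{\log n}$ with $C_3$ large. Write $F_0=(1-\pi)F_*+\pi F_1$, where $F_*$ is $F_0$ conditioned on $\{\|\mu\|\leq L\}$. Then $W(F_0,F_*)\leq\pi\leq1/n$ and $V(L)\leq C\log n$. Separation gives $K_*\leq C(\log n)^{p/2}$.

One fixed atom of $F_0$ shows that $f_{F_*}(y)\geq c\exp(-C\|y\|^2)$ for large $n$. By convexity,
\[
\KL(f_0\,\|\,f_{F_*})\leq\pi\KL(f_{F_1}\,\|\,f_{F_*})\leq C\int_{\|\mu\|>L}(1+\|\mu\|^2)\,\mathrm dF_0\leq\frac Cn .
\]
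For any fixed $\Delta<\min\{1,\sep_r(F_0)\}$, condition A3 holds for large $n$. In both parts we then have $n\epsilon_n^2\leq C(\log n)^{(p+2)/2}$.

Part (a) follows from Theorem~\ref{thm:post} with $\delta=\Delta$. For (b), take $M=\log\log n$ and $\delta=(M^2n\epsilon_n^2)^{-1/\nu}$, which tends to zero. The condition on $\nu$ gives $\delta^{-\alpha}=o(\log n)$, and the claim follows. \qed

\section{Proofs for the Necessity of the Repulsion}

\subsection*{Proof of Theorem \ref{thm:minimax}}

(a) Let $\hat F$ minimize $\|f_F-\PP_n\|_\circ$, to within $1/n$, over a countable $W$-dense subset of $\calM_r(\Delta)$. If the true mixing distribution is $F_*\in\calM_r(\Delta)$, then
\[
\|f_{\hat F}-f_{F_*}\|_\circ\leq2\|\PP_n-f_{F_*}\|_\circ+1/n.
\]
Lemma~\ref{lem:emp} and Theorem~\ref{thm:inverse} give the upper bound.

For the lower bound, fix $K$ atoms with distinct scalar covariances. Place their centers so far apart that all three gaps are at least $1$. For mixing distributions on these atoms, $W$ is half the $\ell_1$ distance between the weights. The data can be simulated from the labels, so C2 applies.

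\medskip
(b) We use a lattice construction of the kind introduced by \citet{MV}. Rotate so that $U=I$, and put $s=\overline\sigma^2-\underline\sigma^2$. Let $\mathrm n_v$ be the univariate $\mathrm N(0,v)$ density. Define
\[
F_*=\delta_{(0,\overline\sigma^2I)},\qquad F_\Delta\propto\sum_{|j|\leq\Delta^{-2}}\mathrm n_s(j\Delta)\,\delta_{(j\Delta e_1,\ \overline\sigma^2I-se_1e_1\T)} .
\]
Both lie in $\calM_0(\Delta)$, and $W(F_*,F_\Delta)\geq\min(1,s)$. With $v=s\underline\sigma^2/\overline\sigma^2$, Poisson summation gives, uniformly in $x$,
\begin{align*}
\Delta\sum_{j\in\mathbb Z}\mathrm n_s(j\Delta)\,\mathrm n_{\underline\sigma^2}(x-j\Delta)
&=\mathrm n_{\overline\sigma^2}(x)\,\Delta\sum_{j\in\mathbb Z}\mathrm n_v(j\Delta-sx/\overline\sigma^2)\\
&=\mathrm n_{\overline\sigma^2}(x)\{1+O(e^{-c/\Delta^2})\}.
\end{align*}
Likewise, $\Delta\sum_{|j|\leq\Delta^{-2}}\mathrm n_s(j\Delta)=1+O(e^{-c/\Delta^2})$. Truncation only decreases the first sum. Hence, for small $\Delta$,
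\begin{equation}\label{eq:lattice}
f_{F_\Delta}\leq(1+Ce^{-c/\Delta^2})f_{F_*}.
\end{equation}
It follows that $\|f_{F_\Delta}-f_{F_*}\|_1\leq Ce^{-c/\Delta^2}$, which excludes $\alpha<2$.

Now take $\Delta=c_1(\log n)^{-1/2}$ with $c_1$ small. The $L_1$ distance is then $o(1/n)$, and $F_\Delta$ has at most $C_1\log n$ atoms. Le Cam's two-point argument gives $\mathcal R_n(K,\Delta)\geq c$. Decreasing $\Delta$ only enlarges the class. \qed

\subsection*{Proof of Proposition \ref{prop:soft}}

By \eqref{eq:lattice}, we can fix $\Delta$ so small that $\KL(f_{F_\Delta}\,\|\,f_{F_*})<\epsilon^2$. For a fixed number of atoms, both $\KL(f_F\,\|\,f_{F_*})$ and $W(F,F_*)$ are continuous in the weights and the atoms of $F$. So every $F_0$ in some neighborhood of the parameters of $F_\Delta$ satisfies
\[
\KL(f_{F_0}\,\|\,f_{F_*})<\epsilon^2,\qquad W(F_0,F_*)>\tfrac34\min(1,s).
\]
Since $g$ is soft, this neighborhood has positive prior probability. Finite Gaussian mixtures are identifiable \citep{YS}. By C3, the neighborhood contains an $F_0$ at which the posterior is almost surely consistent in $W$. Take $f_0=f_{F_0}$. \qed

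\end{document}
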